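# Approximating Curves with Unbounded Viscosity Operators

Claude

*Autonomous unpublished manuscript*

**Key words:** Approximating curve, elliptic regularization, Fitzpatrick function, monotone operator, nonexpansive operator, sectorial operator, variational inequality.

**Abstract**

Combettes and Hirstoaga proved that, in a Hilbert space and under a focusing condition, the solutions to $0\in A_\varepsilon x_\varepsilon+\varepsilon Bx_\varepsilon$ converge strongly to a particular common zero of the maximal monotone operators $A_\varepsilon$. Their operator $B$ is maximal monotone, uniformly monotone, everywhere defined, and bounded on bounded sets. We replace the last two assumptions by a condition on the Fitzpatrick function of $B$ at one common zero in $\operatorname{dom}B$. The limit solves a relaxed variational inequality and may lie outside $\operatorname{dom}B$. The curve is left unchanged if the $A_\varepsilon$ are cocoercive with a common constant, or if a common zero is interior to $\operatorname{dom}B$. Otherwise $B$ is replaced by Yosida approximations, with an optimal range of indices. The fixed point version of the theorem is also extended. For a strongly monotone linear $B$, our condition amounts to sectoriality, and it is necessary for convergence to hold for all data.

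## 1 Introduction

A problem with many solutions can often be made uniquely solvable by adding a small viscosity term. The perturbed solutions then trace a curve whose endpoint singles out one solution of the original problem. Combettes and Hirstoaga [10] gave a general form of this principle in a Hilbert space $\mathcal H$. They consider maximal monotone operators $(A_\varepsilon)_{\varepsilon\in]0,1[}$ with a nonempty set $C$ of common zeros, a maximal monotone and uniformly monotone operator $B$, and the curve

$$(\forall\varepsilon\in\,]0,1[)\quad 0\in A_\varepsilon x_\varepsilon+\varepsilon Bx_\varepsilon.\tag{1.1}$$

Suppose that $\operatorname{dom}B=\mathcal H$, that $B$ is bounded on bounded sets, and that the curve is focused (Definition 3.1). Then [10, Theorem 3.10] asserts that $x_\varepsilon$ converges strongly to the solution $x_0$ of

$$0\in N_Cx_0+Bx_0.\tag{1.2}$$

These assumptions exclude differential operators, which are the viscosity terms of elliptic regularization. For such terms convergence is classical when the problem has additional structure, as in the following two examples.

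- If $A_\varepsilon\equiv\partial f$ and $B=\partial g$, the estimates come from function values, and the curve selects the minimizer of $g$ over $\operatorname{Argmin}f$ [1].
- If $B$ is induced by a coercive monotone operator from a reflexive space $V\subset\mathcal H$ to its dual, one works in $V$, where this operator is everywhere defined [7, 15, 19]. In the linear case this is related to the monotone convergence of sectorial forms [4, 13].

Related results for monotone bifunctions appear in [9]. For a general $B$, penalty methods are usually analyzed under a qualification condition which makes $N_C+B$ maximal monotone [3, 17]. Without one, (1.2) may have no solution.

Our aim is to prove convergence for unbounded $B$ with neither a prescribed structure nor a qualification condition. We isolate an intrinsic property of $B$ at a point of $C\cap\operatorname{dom}B$ (Definition 2.2), which holds in [10] and in both examples above. Under this property, Theorems 2.5 and 3.4 extend Theorems 2.3 and 3.10 of [10], respectively; the focusing and uniform monotonicity assumptions of those theorems are kept. Theorem 4.1 is a converse: if a strongly monotone linear $B$ lacks the property, then the curve diverges for some right-hand side and some orthogonal projector $A_\varepsilon\equiv P$. For nonlinear $B$ we show that the property cannot be omitted, but we do not claim that it is necessary.

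In what follows, $\mathcal H$ is a real Hilbert space with scalar product $\langle\cdot\mid\cdot\rangle$. The arrows $\to$ and $\rightharpoonup$ stand for strong and weak convergence, and $\Gamma_0(\mathcal H)$ is the class of proper lower semicontinuous convex functions on $\mathcal H$. We write $P_C$ and $N_C$ for the projector and the normal cone operator of a closed convex set $C$. If $A$ is maximal monotone, $J_A=(\operatorname{Id}+A)^{-1}$, ${}^\gamma\!A=(\operatorname{Id}-J_{\gamma A})/\gamma$ for $\gamma>0$, and ${}^0\!A=A$. Thus $u\in{}^\gamma\!Ax\Leftrightarrow u\in A(x-\gamma u)$ for every $\gamma\geq0$. We use the following standard facts on maximal monotone operators $A$ and $B$ [5].

- (F1) $\operatorname{gr}A$ is sequentially weakly-strongly closed. If $A$ is strongly monotone, it is onto.
- (F2) $A+B$ is maximal monotone if $\operatorname{dom}A\cap\operatorname{int}\operatorname{dom}B\neq\varnothing$.
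- (F3) $\overline{\operatorname{dom}}\,B$ is convex. If $\operatorname{int}\operatorname{dom}B\neq\varnothing$, this set is the interior of $\overline{\operatorname{dom}}\,B$, and $B$ is locally bounded on it.
- (F4) For $\gamma>0$, ${}^\gamma\!A$ is maximal monotone with domain $\mathcal H$. Moreover, $\|{}^1\!Ax\|\leq\|u\|$ whenever $u\in Ax$.

## 2 Nonexpansive fixed point problems

Let $B\colon\mathcal H\to2^{\mathcal H}$ be maximal monotone, and set

$$\varphi_B(y,v)=\sup_{(x,b)\in\operatorname{gr}B}\langle y-x\mid b-v\rangle,\qquad h_B(y,x)=\sup_{v\in\mathcal H}\big(\langle x-y\mid v\rangle-\varphi_B(y,v)\big).\tag{2.1}$$

The function $\varphi_B$ is the Fitzpatrick function of $B$ [12] minus the scalar product. It is nonnegative and vanishes on $\operatorname{gr}B$. Saddle functions such as $h_B$ go back to Krauss [14].

**Lemma 2.1** *Let $y\in\mathcal H$. Then:*

(i) *$h_B(y,\cdot)$ is convex and weakly lower semicontinuous, and $h_B(y,x)\leq\langle x-y\mid b\rangle$ for every $(x,b)\in\operatorname{gr}B$.*

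(ii) *If $F\in\Gamma_0(\mathcal H)$ satisfies $F(x)\leq\langle x-y\mid b\rangle$ for every $(x,b)\in\operatorname{gr}B$, then $F\leq h_B(y,\cdot)$.*

(iii) *$h_B(y,y)=-\inf\varphi_B(y,\cdot)\leq0$, with equality if $y\in\operatorname{dom}B$.*

(iv) *$h_{B-u}(y,x)=h_B(y,x)-\langle x-y\mid u\rangle$ for all $x$ and $u$ in $\mathcal H$.*

*Proof.* Items (i), (iii), and (iv) follow directly from (2.1). In (ii) we have $\varphi_B(y,v)+\langle y\mid v\rangle\leq F^*(v)$ for every $v$. Hence $h_B(y,\cdot)\geq F^{**}=F$. ☐

**Definition 2.2** *$B$ is* variational *at $y\in\operatorname{dom}B$ if, for every $x\in\mathcal H$ such that $h_B(y,x)<+\infty$ and every $t\in\,]0,1[$, the point $z=(1-t)x+ty$ satisfies $h_B(z,z)=0$.*

One may regard $h_B(y,x)$ as an energy of $x$. The identity $h_B(z,z)=0$ means that every enlargement of $B$ of positive index, in the sense of [8], is nonempty at $z$. It does not force $z\in\operatorname{dom}B$.

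**Example 2.3** $B$ is variational at $y\in\operatorname{dom}B$ in each of the following cases.

(i) $y\in\operatorname{int}\operatorname{dom}B$.

(ii) $B=\partial g$, where $g\in\Gamma_0(\mathcal H)$.

(iii) $B$ is the realization in $\mathcal H$ of $G+\partial g$, in the following sense. A reflexive Banach space $V$ is continuously embedded in $\mathcal H$, $g\in\Gamma_0(\mathcal H)$, and $D=V\cap\operatorname{dom}g$. The operator $G\colon V\to V^*$ is monotone and hemicontinuous, and for every $z\in V$ there are $\kappa_z>0$ and $\rho_z\in\mathbb R$ such that $\langle x-z,Gx\rangle\geq\kappa_z\|x\|_V-\rho_z$ for all $x\in V$. Finally, $\operatorname{dom}B\subset D$ and

$$(\forall(x,b)\in\operatorname{gr}B)(\forall z\in D)\quad g(x)-g(z)+\langle x-z,Gx\rangle\leq\langle x-z\mid b\rangle.\tag{2.2}$$

*Proof.* (i): Take $v\in By$, and apply Lemma 2.1(ii) to the function equal to $\langle\cdot-y\mid v\rangle$ on $\overline{\operatorname{dom}}\,B$ and to $+\infty$ elsewhere. Then $h_B(y,x)<+\infty$ implies $x\in\overline{\operatorname{dom}}\,B$. By (F3), $(1-t)x+ty\in\operatorname{dom}B$, and Lemma 2.1(iii) applies.

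(ii)&(iii): In case (ii), set $D=\operatorname{dom}g$ and $F_z=g-g(z)$ for $z\in D$. In case (iii), set, for $z\in D$,

$$F_z(x)=g(x)-g(z)+\max\big\{\langle x-z,Gz\rangle,\ \kappa_z\|x\|_V-\rho_z\big\}\tag{2.3}$$

if $x\in V$, and $F_z(x)=+\infty$ otherwise. The lower level sets of the maximum are convex and weakly compact in $V$, hence closed in $\mathcal H$. In both cases, therefore, $F_z\in\Gamma_0(\mathcal H)$, $\operatorname{dom}F_z=D$, and $F_z(z)=0$. Lemma 2.1(ii) gives

$$(\forall z\in D)\quad F_z\leq h_B(z,\cdot).\tag{2.4}$$

If $h_B(y,x)<+\infty$, then $x\in D$. Hence $z=(1-t)x+ty\in D$ and $h_B(z,z)\geq F_z(z)=0$. ☐

**Definition 2.4** [10] *A family $(x_\varepsilon)_{\varepsilon\in]0,1[}$ is $\mathfrak T$-focused with respect to operators $(T_\varepsilon)_{\varepsilon\in]0,1[}$ if the conditions $\varepsilon_n\downarrow0$, $x_{\varepsilon_n}\rightharpoonup x$, and $x_{\varepsilon_n}-T_{\varepsilon_n}x_{\varepsilon_n}\to0$ imply $x\in\bigcap_\varepsilon\operatorname{Fix}T_\varepsilon$.*

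By the demiclosedness principle, this is automatic when $T_\varepsilon\equiv T$ is nonexpansive.

**Theorem 2.5** *Let $T_\varepsilon,S_\varepsilon\colon\mathcal H\to\mathcal H$ be nonexpansive for $\varepsilon\in\,]0,1[$, and suppose that $C=\bigcap_\varepsilon\operatorname{Fix}T_\varepsilon\subset\bigcap_\varepsilon\operatorname{Fix}S_\varepsilon$. Let $Q\colon\mathcal H\to\mathcal H$ be a strict contraction, and let $B$ be a maximal monotone operator which is variational at some $\bar y\in C\cap\operatorname{dom}B$. Then exactly one point $x_0$ satisfies*

$$x_0\in C\quad\text{and}\quad(\forall y\in C)\quad h_B(y,x_0)+\langle x_0-y\mid y-Qy\rangle\leq0.\tag{2.5}$$

*The equations*

$$(\forall\varepsilon\in\,]0,1[)\quad x_\varepsilon=J_{\varepsilon B}T_\varepsilon\big(x_\varepsilon+\varepsilon(QS_\varepsilon x_\varepsilon-x_\varepsilon)\big)\tag{2.6}$$

*define a unique curve. If it is $\mathfrak T$-focused with respect to $(T_\varepsilon)_{\varepsilon\in]0,1[}$, then $x_\varepsilon\to x_0$ as $\varepsilon\to0$.*

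*Proof.* Let $\theta<1$ be a Lipschitz constant of $Q$. The right-hand side of (2.6) is a strict contraction of $x_\varepsilon$ with constant $1-\varepsilon+\varepsilon\theta$, so the curve is uniquely defined. Fix $\bar v\in B\bar y$. Since $\bar y=J_{\varepsilon B}(\bar y+\varepsilon\bar v)$,

$$\|x_\varepsilon-\bar y\|\leq(1-\varepsilon+\varepsilon\theta)\|x_\varepsilon-\bar y\|+\varepsilon\|Q\bar y-\bar y\|+\varepsilon\|\bar v\|.\tag{2.7}$$

Hence the curve is bounded, and the vectors $u_\varepsilon=QS_\varepsilon x_\varepsilon-x_\varepsilon$ have norms bounded by some $\beta$.

By (2.6), $T_\varepsilon(x_\varepsilon+\varepsilon u_\varepsilon)=x_\varepsilon+\varepsilon b_\varepsilon$ for some $b_\varepsilon\in Bx_\varepsilon$. Let $y\in C$. Then $\|x_\varepsilon-y+\varepsilon b_\varepsilon\|\leq\|x_\varepsilon-y+\varepsilon u_\varepsilon\|$ and, because $S_\varepsilon y=y$,

$$\langle x_\varepsilon-y\mid u_\varepsilon\rangle\leq-(1-\theta)\|x_\varepsilon-y\|^2-\langle x_\varepsilon-y\mid y-Qy\rangle.$$

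Set $\Psi_y=h_B(y,\cdot)+\langle\cdot-y\mid y-Qy\rangle$. Squaring the first inequality and using Lemma 2.1(i), we obtain

$$(\forall y\in C)\quad\Psi_y(x_\varepsilon)+(1-\theta)\|x_\varepsilon-y\|^2+\frac\varepsilon2\|b_\varepsilon\|^2\leq\frac{\varepsilon\beta^2}2.\tag{2.8}$$

Since $h_B(\bar y,\cdot)\geq\langle\cdot-\bar y\mid\bar v\rangle$, the choice $y=\bar y$ shows that $\varepsilon\|b_\varepsilon\|^2$ is bounded. Therefore $\|x_\varepsilon-T_\varepsilon x_\varepsilon\|\leq\varepsilon\|b_\varepsilon\|+\varepsilon\beta\to0$.

Suppose that the curve is focused, and let $\varepsilon_n\downarrow0$ and $x_{\varepsilon_n}\rightharpoonup w$. Then $w\in C$, and (2.8) yields

$$(\forall y\in C)\quad\Psi_y(w)+(1-\theta)\varlimsup\|x_{\varepsilon_n}-y\|^2\leq0.\tag{2.9}$$

In particular, $w$ solves (2.5). Let $w'$ be any solution to (2.5), set $m=(w+w')/2$, and set $z=(1-t)m+t\bar y\in C$ for $t\in\,]0,1[$. Since $h_B(\bar y,m)<+\infty$, Definition 2.2 gives $\Psi_z(z)=0$. Moreover, $\Psi_z(\bar y)\leq\langle\bar y-z\mid\bar v+z-Qz\rangle\leq R$, with $R$ independent of $t$. By convexity and (2.9),

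$$0\leq\frac{1-t}2\big(\Psi_z(w)+\Psi_z(w')\big)+t\Psi_z(\bar y)\leq tR-\frac{(1-t)(1-\theta)}2\varlimsup\|x_{\varepsilon_n}-z\|^2.\tag{2.10}$$

Letting $t\downarrow0$, we get $x_{\varepsilon_n}\to m$. Hence $w=m=w'$.

This argument applies in particular to the data $T_\varepsilon\equiv P_C$ and $S_\varepsilon\equiv\operatorname{Id}$, whose curve is focused. Thus (2.5) has a unique solution $x_0$. For the given data, it shows that every sequence $\varepsilon_n\downarrow0$ has a subsequence along which the curve converges strongly to $x_0$. ☐

**Remark 2.6** If $B=0$, then $h_B=0$, and (2.5) is Minty's form of $x_0=P_C(Qx_0)$. We recover [10, Theorem 2.3], without its assumption (2.3). The estimates (2.7) and (2.8) adapt those of [10].

## 3 Monotone inclusion problems

We recall two notions from [10].

**Definition 3.1** *A family $(x_\varepsilon)_{\varepsilon\in]0,1[}$ is $\mathcal A$-focused with respect to maximal monotone operators $(A_\varepsilon)_{\varepsilon\in]0,1[}$ if the conditions $\varepsilon_n\downarrow0$, $x_{\varepsilon_n}\rightharpoonup x$, and ${}^1\!A_{\varepsilon_n}x_{\varepsilon_n}\to0$ imply $x\in\bigcap_\varepsilon A_\varepsilon^{-1}0$.*

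*Let $c\colon[0,+\infty[\,\to[0,+\infty[$ be nondecreasing, vanish only at $0$, and satisfy $c(t)/t\to+\infty$ as $t\to+\infty$. An operator $B$ is $c$-uniformly monotone if $\langle x-y\mid u-v\rangle\geq c(\|x-y\|)$ for all $(x,u)$ and $(y,v)$ in $\operatorname{gr}B$.*

By (F1), the focusing condition is automatic when $A_\varepsilon\equiv A$. The problem which replaces (1.2) is

$$x_0\in C\quad\text{and}\quad(\forall y\in C)\quad h_B(y,x_0)\leq0.\tag{3.1}$$

This is Minty's variational inequality written for the enlargements of $B$, in the spirit of the extended sum of [18].

The next lemma is an estimate of Brøndsted–Rockafellar type (compare [8]). The metric is chosen so that the bound does not involve $\|b-v\|$, over which we shall have no control.

**Lemma 3.2** *Let $B$ be maximal monotone and $c$-uniformly monotone, let $(p,b)\in\operatorname{gr}B$, let $t\in\,]0,1/2]$, and let $\rho\geq0$. Suppose that $\varphi_B(z,v)\leq t^2$ and $\langle p-z\mid b-v\rangle\leq\rho$. Then there exists $q\in\mathcal H$ such that*

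$$\|q-z\|\leq t\quad\text{and}\quad c(\|p-q\|)\leq2(\rho+t)+t\|p-q\|.\tag{3.2}$$

*Proof.* Set $\xi=b-v$ and $\Lambda\colon x\mapsto x+\langle x\mid\xi\rangle\xi$. By (F1) and (F2), $B+\Lambda$ is onto. Hence there exists $(q,e)\in\operatorname{gr}B$ such that $e-v=\Lambda k$, where $k=z-q$. With $s=\langle k\mid\xi\rangle$, we have

$$\|k\|^2+s^2=\langle z-q\mid e-v\rangle\leq\varphi_B(z,v)\leq t^2.$$

Since $b-e=(1-s)\xi-k$ and $0<1-s\leq2$,

$$c(\|p-q\|)\leq\langle p-q\mid b-e\rangle=(1-s)\big(\langle p-z\mid\xi\rangle+s\big)-\langle p-q\mid k\rangle\leq2(\rho+t)+t\|p-q\|.\quad☐$$

**Lemma 3.3** *Let $B$ be maximal monotone and $c$-uniformly monotone, and let $C$ be closed and convex. Suppose that one of the following holds.*

(a) *$B$ is variational at some $\bar y\in C\cap\operatorname{dom}B$.*

(b) *Problem (1.2) has a solution $\bar y$.*

*Let $(p_n,b_n)_{n\in\mathbb N}$ be a sequence in $\operatorname{gr}B$ such that $p_n\rightharpoonup w\in C$ and $\langle p_n-y\mid b_n\rangle\leq0$ for all $y\in C$ and $n\in\mathbb N$. Then $w$ is the only solution to (3.1), and $p_n\to w$. In case (b), $w=\bar y$.*

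*Proof.* By Lemma 2.1(i), $w$ solves (3.1). Let $w'$ be any solution to (3.1).

(a): Fix $\bar v\in B\bar y$, and set $m=(w+w')/2$ and $R=\|\bar y-m\|\,\|\bar v\|$. Let $t\in\,]0,1/2]$ and $z=(1-t)m+t\bar y\in C$. Since $h_B(\bar y,m)\leq0$, we have $h_B(z,z)=0$. Hence $\varphi_B(z,v)\leq t^2$ for some $v$. By (2.1) and Lemma 2.1(i),

$$\langle w'-z\mid v\rangle\leq t^2+h_B(z,w')\leq t^2,\qquad\langle\bar y-z\mid v\rangle\leq t^2+h_B(z,\bar y)\leq t^2+(1-t)R.$$

Now $z-w=(w'-z)+\frac{2t}{1-t}(\bar y-z)$. Therefore $\langle z-w\mid v\rangle\leq3t^2+2tR<2t(1+R)$. For $n$ large, it follows that

$$\langle p_n-z\mid b_n-v\rangle\leq\langle z-p_n\mid v\rangle\leq2t(1+R).\tag{3.3}$$

Set $R'=\sup_n\|p_n-m\|+\|\bar y-m\|+1$. For such $n$, Lemma 3.2 provides $q_n$ such that $\|q_n-z\|\leq t$ and $c(\|p_n-q_n\|)\leq t(6+4R+R')$.

Given $\sigma>0$, choose $t\leq\sigma$ so small that $t(6+4R+R')<c(\sigma)$. Then $\|p_n-m\|\leq\sigma(2+\|\bar y-m\|)$ for $n$ large. Thus $p_n\to m$, and $w=m=w'$.

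(b): Take $\bar v\in B\bar y$ such that $-\bar v\in N_C\bar y$. Then

$$c(\|p_n-\bar y\|)\leq\langle\bar y-p_n\mid\bar v\rangle\to\langle\bar y-w\mid\bar v\rangle\leq0,$$

so $p_n\to\bar y=w$. Next, let $\sigma>0$ and $\kappa=\inf_{t\geq\sigma}c(t)/t>0$. Lemma 2.1(ii) applies at $\bar y$ to

$$F=\langle\cdot-\bar y\mid\bar v\rangle+\kappa\max\{\|\cdot-\bar y\|-\sigma,0\}.$$

Hence $F(w')\leq0$, which gives $\|w'-\bar y\|\leq\sigma$. Thus $w'=\bar y$. ☐

We can now state the main result.

**Theorem 3.4** *Let $(A_\varepsilon)_{\varepsilon\in]0,1[}$ be maximal monotone operators, set $C=\bigcap_\varepsilon A_\varepsilon^{-1}0$, and let $B$ be maximal monotone and $c$-uniformly monotone. Suppose that $B$ is variational at some point of $C\cap\operatorname{dom}B$, or that (1.2) has a solution. Then (3.1) has a unique solution $x_0$, which is the solution to (1.2) whenever the latter exists.*

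*Now let $(\gamma_\varepsilon)_{\varepsilon\in]0,1[}$ be a family in $[0,1]$ such that $\gamma_\varepsilon\to0$, and suppose that one of the following holds.*

(i) *Every $\gamma_\varepsilon$ is positive, and $\varepsilon^2/\gamma_\varepsilon\to0$.*

(ii) *For some $\beta>0$, every $A_\varepsilon$ maps $\mathcal H$ to $\mathcal H$ and is $\beta$-cocoercive, that is, $\beta A_\varepsilon$ is firmly nonexpansive.*

(iii) *$C\cap\operatorname{int}\operatorname{dom}B\neq\varnothing$.*

*Then the inclusions*

$$(\forall\varepsilon\in\,]0,1[)\quad0\in A_\varepsilon x_\varepsilon+\varepsilon\,{}^{\gamma_\varepsilon}\!Bx_\varepsilon\tag{3.4}$$

*define a unique curve. If it is $\mathcal A$-focused with respect to $(A_\varepsilon)_{\varepsilon\in]0,1[}$, then $x_\varepsilon\to x_0$ as $\varepsilon\to0$.*

*Proof.* The set $C$ is closed and convex. Fix $\bar y\in C\cap\operatorname{dom}B$ and $\bar v\in B\bar y$.

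We begin with an a priori estimate. Let $\gamma\geq0$, $\theta\geq0$, and $b\in{}^\gamma\!Bx$, and suppose that $\langle x-\bar y\mid b\rangle\leq-\theta\|b\|^2$. The point $p=x-\gamma b$ satisfies $b\in Bp$, and therefore

$$c(\|p-\bar y\|)+(\gamma+\theta)\|b\|^2\leq\|\bar v\|\,\|p-\bar y\|.$$

Since $c(t)/t\to+\infty$, there is a constant $R$, depending only on $c$ and $\|\bar v\|$, such that

$$\|p-\bar y\|\leq R,\qquad(\gamma+\theta)\|b\|^2\leq R^2,\qquad\|x-p\|\leq R\sqrt\gamma.\tag{3.5}$$

Next, fix $\varepsilon$ and write $\gamma=\gamma_\varepsilon$. In each of the three cases, $M=A_\varepsilon+\varepsilon\,{}^\gamma\!B$ is maximal monotone by (F2) and (F4). For $\delta>0$, let $x^\delta$ solve $0\in Mx^\delta+\delta(x^\delta-\bar y)$. Since $0\in A_\varepsilon\bar y$, the corresponding $b\in{}^\gamma\!Bx^\delta$ satisfies $\langle x^\delta-\bar y\mid b\rangle\leq0$. By (3.5), $(x^\delta)_{\delta>0}$ is bounded, and by (F1) its weak sequential cluster points as $\delta\downarrow0$ are zeros of $M$.

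If $x=p+\gamma b$ and $x'=p'+\gamma b'$ are two zeros of $M$, then

$$c(\|p-p'\|)+\gamma\|b-b'\|^2\leq\langle x-x'\mid b-b'\rangle\leq0,$$

so $x=x'$. Thus the curve is uniquely defined.

Write $x_\varepsilon=p_\varepsilon+\gamma_\varepsilon b_\varepsilon$, with $b_\varepsilon\in Bp_\varepsilon$ and $-\varepsilon b_\varepsilon\in A_\varepsilon x_\varepsilon$. The monotonicity of $A_\varepsilon$ gives

$$(\forall y\in C)\quad\langle p_\varepsilon-y\mid b_\varepsilon\rangle\leq\langle x_\varepsilon-y\mid b_\varepsilon\rangle\leq0.\tag{3.6}$$

By (3.5), the curve is bounded and $x_\varepsilon-p_\varepsilon\to0$. We claim that $\varepsilon b_\varepsilon\to0$.

- In case (i), (3.5) gives $\|\varepsilon b_\varepsilon\|^2\leq R^2\varepsilon^2/\gamma_\varepsilon$.
- In case (ii), (3.5) holds with $\theta=\beta\varepsilon$, so $\|\varepsilon b_\varepsilon\|^2\leq R^2\varepsilon/\beta$.
- In case (iii), (F3) provides $y\in C$, $r>0$, and $\mu\geq0$ such that $B(y+k)$ is nonempty and bounded by $\mu$ whenever $\|k\|\leq r$. By monotonicity and (3.6), $\langle k\mid b_\varepsilon\rangle\leq\mu(\|p_\varepsilon-y\|+r)$ for all such $k$. Hence $(b_\varepsilon)$ is bounded.

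This proves the claim, and (F4) yields ${}^1\!A_\varepsilon x_\varepsilon\to0$.

Suppose that the curve is focused. Every sequence $\varepsilon_n\downarrow0$ then has a subsequence along which $x_{\varepsilon_n}$ and $p_{\varepsilon_n}$ converge weakly to a point $w\in C$. By (3.6) and Lemma 3.3, the convergence is strong, $w$ is the only solution to (3.1), and $w$ is the solution to (1.2) if there is one. This applies in particular to the constant family $\operatorname{Id}-P_C$, which satisfies (ii) and whose curve is focused. Hence the assertions on $x_0$ hold regardless of the given curve, and the proof is complete. ☐

**Remark 3.5**

(i) Under (iii), the assumption on $B$ is automatic by Example 2.3(i). Moreover, the existence argument above, applied to $N_C$ with $\gamma=0$, shows that (1.2) is solvable. Taking $\operatorname{dom}B=\mathcal H$ and $\gamma_\varepsilon\equiv0$, we recover [10, Theorem 3.10] without its boundedness assumption.

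(ii) If the operators $T_\varepsilon$ are nonexpansive, then $A_\varepsilon=\operatorname{Id}-T_\varepsilon$ satisfies (ii) with $\beta=1/2$. For $\gamma_\varepsilon\equiv0$, (3.4) becomes $x_\varepsilon\in T_\varepsilon x_\varepsilon-\varepsilon Bx_\varepsilon$. This extends [10, Corollary 4.3].

(iii) Replacing one summand by its Yosida approximation is the device of [6]. It is combined with a viscosity term in [11], where it is applied to an operator of the original problem rather than to the viscosity operator.

**Example 3.6** In the settings of Example 2.3, inequality (2.4) identifies the limit in Theorem 3.4.

(i) If $B=\partial g$, then $x_0$ minimizes $g$ over $C$.

(ii) In Example 2.3(iii), $x_0\in C\cap D$ and $g(x_0)-g(y)+\langle x_0-y,Gy\rangle\leq0$ for every $y\in C\cap D$. Replacing $y$ by $x_0+t(y-x_0)$, dividing by $t$, and letting $t\downarrow0$, we obtain

$$(\forall y\in C\cap D)\quad g(y)-g(x_0)+\langle y-x_0,Gx_0\rangle\geq0.$$

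(iii) Let $\mathcal H=L^2(0,1)$, let $Bx=-x''-1$ on $H^2\cap H^1_0$, and let $C$ consist of the functions which vanish on $]0,1/2[$. By (i), $x_0(s)=(1-s)\max\{s-1/2,0\}/2$. This function is not in $\operatorname{dom}B$, so (1.2) has no solution.

**Example 3.7** The range of indices in Theorem 3.4(i) is optimal. In $\mathbb R^2$, let $A_\varepsilon(s,t)\equiv(t,-s)$ and $B=\operatorname{Id}-(1,0)+N_{\mathbb R\times\{0\}}$. Then $B$ is a strongly monotone subdifferential, $C=\{0\}\subset\operatorname{dom}B$, and $x_0=0$.

For $\gamma>0$ we have ${}^\gamma\!B(s,t)=\big((s-1)/(1+\gamma),\,t/\gamma\big)$. The first coordinate of $x_\varepsilon$ is therefore

$$\frac{\varepsilon^2}{\varepsilon^2+\gamma_\varepsilon(1+\gamma_\varepsilon)},$$

and this formula is also valid when $\gamma_\varepsilon=0$. It tends to $0$ only if $\gamma_\varepsilon$ is eventually positive and $\varepsilon^2/\gamma_\varepsilon\to0$. In particular, the unmodified curve (1.1) stays at $(1,0)\notin C$.

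## 4 Further results: divergent curves

We now show that, for linear operators, the hypothesis of Theorem 3.4 is exactly the right one. Matolcsi [16] characterized operators associated with sectorial forms by the convergence of Trotter products with orthogonal projectors. The following theorem is a counterpart for approximating curves.

**Theorem 4.1** *Let $L\colon\operatorname{dom}L\subset\mathcal H\to\mathcal H$ be linear, maximal monotone, and $\alpha$-strongly monotone for some $\alpha>0$. Then the following are equivalent.*

(i) *$L$ is sectorial: there exists $\mu$ such that $\langle Lx\mid y\rangle^2\leq\mu\langle Lx\mid x\rangle\langle Ly\mid y\rangle$ for all $x$ and $y$ in $\operatorname{dom}L$.*

(ii) *$L$ is variational at every point of $\operatorname{dom}L$.*

(iii) *For every $u\in\mathcal H$ and every nonexpansive $T\colon\mathcal H\to\mathcal H$ with $\operatorname{Fix}T\cap\operatorname{dom}L\neq\varnothing$, the curve $x_\varepsilon=Tx_\varepsilon-\varepsilon(Lx_\varepsilon-u)$ converges strongly as $\varepsilon\to0$.*

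(iv) *For every $u\in\mathcal H$ and every orthogonal projector $P$, the curve $Px_\varepsilon+\varepsilon(Lx_\varepsilon-u)=0$ converges weakly as $\varepsilon\to0$.*

*Proof.* Let $V$ be the completion of $\operatorname{dom}L$ for the Hilbertian norm $\|x\|_V=\langle Lx\mid x\rangle^{1/2}$. The inclusion of $\operatorname{dom}L$ in $\mathcal H$ extends to a bounded linear map $j\colon V\to\mathcal H$.

(i)⇒(ii): The form $\langle L\cdot\mid\cdot\rangle$ extends to a bounded bilinear form $a$ on $V$. It satisfies $a(x,\xi)=\langle Lx\mid j\xi\rangle$ for $x\in\operatorname{dom}L$ and $\xi\in V$. If $j\xi=0$, then $a(\cdot,\xi)=0$ by density, so $\|\xi\|_V^2=a(\xi,\xi)=0$. Thus $V$ is embedded in $\mathcal H$, and Example 2.3(iii) applies with $Gx=a(x,\cdot)$ and $g=0$.

(ii)⇒(iii): By Lemma 2.1(iv), $B=L-u$ is variational at every point of $\operatorname{dom}L$. Apply Theorem 3.4(ii) with $A_\varepsilon\equiv\operatorname{Id}-T$ and $\gamma_\varepsilon\equiv0$.

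(iii)⇒(iv): Take $T=\operatorname{Id}-P$.

(iv)⇒(i): Suppose that $L$ is not sectorial. Then the continuous functionals $\langle Lx\mid j\,\cdot\rangle$ on $V$, where $x\in\operatorname{dom}L$ and $\|x\|_V\leq1$, are not uniformly bounded. By the Banach–Steinhaus theorem there exists $\xi\in V$ such that, with $e=j\xi$, the functional

$$\ell\colon\operatorname{dom}L\to\mathbb R\colon x\mapsto\langle Lx\mid e\rangle$$

is discontinuous for $\|\cdot\|_V$. In particular $e\neq0$, and we normalize $\xi$ so that $\|e\|=1$. Set $E=\|\xi\|_V^2$, and let $\tau_n$ equal $1/(3E)$ for odd $n$ and $2/(3E)$ for even $n$. In both cases $\tau_n-\tau_n^2E=2/(9E)$.

We construct inductively points $(y_n)_{n\geq1}$ in $\operatorname{dom}L$ such that the vectors $d_n=e-Ly_n$ are orthogonal to $e$ and satisfy $\langle d_n\mid y_n\rangle>0$. Let $Q_n$ be the orthogonal projector onto $\operatorname{span}\{d_i\}_{i<n}$, with $Q_1=0$, and set

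$$d_n'=d_n-Q_nd_n,\qquad q_n=\frac{d_n'}{\|d_n'\|},\qquad\lambda_n=\frac{\|d_n'\|^2}{\langle d_n\mid y_n\rangle}.\tag{4.1}$$

We require that $d_n'\neq0$ and that

$$\begin{gathered}Q_ny_n=0,\qquad\|y_n-\tau_ne\|\leq2^{-n},\qquad\lambda_n>n,\\ \|Q_nd_n\|\leq2^{-n}\sqrt{\lambda_n},\qquad(\forall i<n)\quad\sqrt{\lambda_i}\,|\langle y_i\mid q_n\rangle|\leq2^{-n}.\end{gathered}\tag{4.2}$$

Suppose that $y_1,\dots,y_{n-1}$ have been chosen, and set $W=\operatorname{dom}L\cap\ker Q_n$. The map $Q_nj$ has finite rank and $\operatorname{dom}L$ is dense in $V$. Hence $Q_nj$ has a linear right inverse $\Theta\colon\operatorname{ran}(Q_nj)\to\operatorname{dom}L$. The operator $\operatorname{Id}-\Theta Q_nj$ is a continuous projection of $V$ onto $\ker(Q_nj)$, and it maps $\operatorname{dom}L$ into $W$. Consequently $W$ is dense in $\ker(Q_nj)$. Since $\ell\Theta Q_nj$ is continuous, the restriction of $\ell$ to $W$ is discontinuous. Therefore $\{z\in W\mid\ell(z)=1\}$ is dense in $\ker(Q_nj)$.

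As $Q_ne=0$, we can thus find $z_k\in W$ such that $\ell(z_k)=1$ and $z_k\to\tau_n\xi$ in $V$. Set $w_k=e-Lz_k$. Then $w_k\perp e$, $z_k\to\tau_ne$ in $\mathcal H$, and

$$\langle w_k\mid z_k-\tau_ne\rangle=\langle w_k\mid z_k\rangle=\langle e\mid z_k\rangle-\|z_k\|_V^2\to\frac2{9E}>0.\tag{4.3}$$

Hence $\|w_k\|\to+\infty$. The graph of $L$ is a closed subspace, so it is weakly closed. Since $z_k/\|w_k\|\to0$, every weak cluster point $w$ of $(w_k/\|w_k\|)$ satisfies $(0,-w)\in\operatorname{gr}L$, that is, $w=0$. Thus $w_k/\|w_k\|\rightharpoonup0$ and, since $Q_n$ has finite rank, $\|Q_nw_k\|/\|w_k\|\to0$. Together with (4.3), these facts show that $y_n=z_k$ meets all the requirements for $k$ large. This completes the induction.

The sequence $(q_n)$ is orthonormal. Let $P$ be the orthogonal projector onto its closed span, which contains every $d_n$. Since $Q_ny_n=0$, we have $\langle y_n\mid q_i\rangle=0$ for $i<n$, and $\lambda_n\langle y_n\mid q_n\rangle q_n=d_n'$. Therefore

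$$r_n:=Ly_n+\lambda_nPy_n-e=-Q_nd_n+\lambda_n\sum_{i>n}\langle y_n\mid q_i\rangle q_i\in\operatorname{ran}P,\tag{4.4}$$

and (4.2) gives $\|r_n\|\leq2^{1-n}\sqrt{\lambda_n}$.

Let $(x_\varepsilon)$ be the curve in (iv) associated with $P$ and $u=e$, and set $k_n=y_n-x_{1/\lambda_n}$. Then $Lk_n+\lambda_nPk_n=r_n$, whence

$$\alpha\|k_n\|^2\leq\|r_n\|\,\|Pk_n\|-\lambda_n\|Pk_n\|^2\leq\frac{\|r_n\|^2}{4\lambda_n}\leq4^{-n}.\tag{4.5}$$

It follows that $x_{1/\lambda_n}-\tau_ne\to0$. The curve thus has the two distinct strong cluster points $e/(3E)$ and $2e/(3E)$ as $\varepsilon\to0$, and (iv) fails. ☐

For nonlinear operators, divergence already occurs in the plane.

**Example 4.2** On the half-plane $\mathbb R\times\,]0,+\infty[$, set

$$M(s,t)=\Big(s\big(1+\tfrac14\sin\ln t\big),\ -\frac{s^2}{4t}\Big).$$

The symmetric part of the Jacobian of $M$ has a nonnegative diagonal, and its determinant is

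$$\frac{s^2}{4t^2}\Big(1+\tfrac14\sin\ln t-\big(\tfrac14\cos\ln t-\tfrac12\big)^2\Big)\geq0.$$

Hence $M$ is monotone. Since $\langle x\mid Mx\rangle\geq0$ on the half-plane, $M$ has a maximal monotone extension $\widetilde M$ such that $0\in\widetilde M0$.

Let $B=\widetilde M+\operatorname{Id}-(1,0)$ and $A_\varepsilon(s,t)\equiv(0,t)$. Then $B$ is maximal monotone and strongly monotone, the operators $A_\varepsilon$ are cocoercive, and $C=\mathbb R\times\{0\}$ meets $\operatorname{dom}B$. For small $t>0$, define $s$ and $\varepsilon$ by

$$s=\frac1{2+\frac14\sin\ln t},\qquad\frac\varepsilon{1+\varepsilon}=\frac{4t^2}{s^2}.$$

Then $(s,t)$ is the unique solution $x_\varepsilon$ to (1.1). As $t\downarrow0$ we have $\varepsilon\to0$, while $s$ oscillates between $4/9$ and $4/7$. Thus the hypothesis on $B$ in Theorem 3.4 cannot be reduced to $C\cap\operatorname{dom}B\neq\varnothing$, even in dimension two.

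**Remark 4.3** The variational sum [2] of $N_C$ and $\widetilde M$ is the lower graph limit of ${}^\lambda\!N_C+{}^\mu\widetilde M$ as $(\lambda,\mu)\to0$, with $\lambda,\mu\geq0$ and $\lambda+\mu>0$. If it were maximal monotone, the resolvents of ${}^\varepsilon\!N_C+\widetilde M$ would converge pointwise. In Example 4.2, however, $x_\varepsilon$ is the value of this resolvent at $(1,0)$. Hence the variational sum of two maximal monotone operators on $\mathbb R^2$ with intersecting domains need not be maximal.
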